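# Rank three is the threshold for universal computation in firing-rate networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank of the connectivity matrix of a firing-rate network fixes the dimension of its neural manifold. Networks of rank three are known to simulate Turing machines, provided that the memory is bounded before the network is built. Here that bound is removed, and the rank is shown to be optimal. For the logistic transfer function, and for every other computable $C^2$ sigmoid, one finite network of rank three generates every computable sequence of output pulses, each from an open set of initial states. Its weights are computable and obey Dale's law, and the same weights serve in both standard rate formalisms. No computable network of higher rank generates more sequences in this sense, while manifolds of dimension at most two generate only eventually periodic ones. It follows that convergence to a stable memory state is undecidable for a fixed network of rank three. The method also yields a Turing universal polynomial vector field on $\mathbb R^3$ with integer coefficients, whose computations all stay in one bounded region.

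**Keywords:** Neural manifolds, low-rank connectivity, Turing universality, heteroclinic networks, mathematical neuroscience

## 1. Introduction

Population activity in many brain areas lies close to a manifold of few dimensions (Gallego et al., 2017). Recurrent networks with low-rank connectivity give a mechanistic account of this observation (Mastrogiuseppe & Ostojic, 2018; Beiran et al., 2021). They also allow a basic question to be posed precisely: how does the dimension of a neural manifold limit what can be computed on it?

Gort Vicente (2023) proved that, in the two usual firing-rate formalisms, connectivity of rank $d$ produces an invariant and globally attracting manifold of dimension $d$. The same work showed that three dimensions suffice to simulate a Turing machine on any finite set of inputs. Its argument approximates a flow over a finite time, so the network depends on the inputs and on the length of their computations.

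This leaves open whether a single network with a three-dimensional manifold is a universal computer. Approximation theorems cannot settle the matter. Neural activity is bounded, so infinitely many machine configurations must be represented by states that are arbitrarily close together. A finite network, on the other hand, reproduces a prescribed vector field only up to a fixed error.

Related results avoid this difficulty in different ways. The universal networks of Siegelmann and Sontag (1995) and of Kilian and Siegelmann (1996) run in discrete time. The continuous-time networks of Šíma and Orponen (2003) and of Ashwin and Postlethwaite (2021) grow with the memory they provide. The universal three-dimensional flows of Moore (1990) are assembled from exactly affine pieces, and the analytic ones of Cardona et al. (2023) compute on an unbounded set. Bounded polynomial systems can be universal on spheres of dimension at least 17 (Cardona et al., 2022). They can also be universal from open sets of initial states, at the cost of many auxiliary variables (Cotler & Rubinfien, 2026).

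In this study we give a three-dimensional mechanism whose correctness for all time needs only a mirror symmetry, an approximation of fixed accuracy, and finitely many exact equations. A finite network can meet all three requirements. Together with an obstruction in dimension two, this determines the rank at which universal computation appears.

## 2. Results

We consider the u-model and the v-model with $N$ neurons and no input:

$$u'=-u+F(Wu), \tag{1.1}$$

$$v'=-v+WF(v). \tag{1.2}$$

Here $F(v)_l=\sigma(v_l-\theta_l)$. Throughout, $\sigma:\mathbb R\to\mathbb R$ is a fixed bounded, non-constant function of class $C^2$, such as the logistic function or $\tanh$. The matrix $W$ obeys *Dale's law* if each of its columns has entries of a single sign.

If $W$ has rank $d$, write $W=BA$ with $B\in\mathbb R^{N\times d}$ and $A\in\mathbb R^{d\times N}$. Both models are governed by

$$x'=g(x):=-x+AF(Bx),\qquad x\in\mathbb R^d. \tag{1.3}$$

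The *neural manifold* of the v-model is the image of $x\mapsto Bx$. That of the u-model is the image of the continuous map

$$H(x)=A^+x+(I-A^+A)\int_{-\infty}^0e^sF(Bg_s(x))\,ds,$$

where $A^+$ is the pseudoinverse and $g_s$ is the flow of (1.3). These are the manifolds of Gort Vicente (2023). Differentiation shows that both maps send solutions of (1.3) to solutions of the corresponding model.

The output of a network is $r(t)=Ru(t)$, or $r(t)=Rv(t)$, for a fixed readout $R\in\mathbb R^{1\times N}$. We call it *clean* if $|r(0)|<1$ and there is $c>0$ such that $|r'(t)|\ge c$ whenever $|r(t)|=1$. A clean output *emits* a finite or infinite word: it emits $+$ each time it leaves $[-1,1]$ upwards, and $-$ each time it leaves downwards.

A word belongs to the *repertoire* of the network if some state of the neural manifold has a neighbourhood in $\mathbb R^N$ from all of whose points the output is clean and emits that word. The neighbourhood matters, because a chaotic system can emit an arbitrary sequence by reading off the digits of an infinitely precise initial state. A word of the repertoire is instead produced, for all time, from a finite amount of initial information.

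### 2.1 Two-dimensional manifolds only produce rhythms

**Theorem 1.1:** *Let a u-model or a v-model have $\operatorname{rank}(W)\le2$. For every readout and every trajectory on the neural manifold with clean output, the emitted word is finite or eventually periodic.*

This holds for any number of neurons and for arbitrary real weights. The proof is a Poincaré–Bendixson argument (methods, 5.1).

### 2.2 Unbounded computation on a three-dimensional manifold

By a *machine* we mean a Turing machine $\mathcal T$ that receives an integer $m\ge0$, prints signs on a write-only tape, and may or may not halt. The finite or infinite word that it prints is denoted by $\operatorname{out}(m)$.

**Theorem 2.1:** *For every machine $\mathcal T$ there are $N$, thresholds $\theta_l$, and a matrix $W$ of rank three obeying Dale's law, with the following property. For each of the models (1.1) and (1.2) there are a readout $R$, an exponentially stable equilibrium $z_*$, vectors $z_0,z_1\in\mathbb R^N$, and constants $\kappa>0$ and $0<\lambda<1$, such that for all $m\ge0$ every trajectory starting within distance $\kappa\lambda^{2^m}$ of*

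$$z_0+\lambda^{2^m}z_1$$

1. *has a clean output that emits $\operatorname{out}(m)$;*
2. *converges to $z_*$ if and only if $\mathcal T$ halts on $m$.*

*Every word $\operatorname{out}(m)$ belongs to the repertoire. If $\sigma$ is computable, all these parameters can be chosen computable.*

The input is thus the amplitude of one displacement in a fixed direction. Neither the network nor the tolerance on the initial state depends on the time or the memory that the computation will need.

The mechanism is as follows. A mirror symmetry of the wiring makes a plane in the manifold invariant. An integer $n$ is stored as a distance of order $e^{-2\pi n/p}$ from that plane, where $p$ is fixed. While passing a saddle-focus, the trajectory turns through the angle $2\pi n/p$, so its exit direction reveals $n$ modulo $p$. Each exit direction leads to a pair of saddles that raises the distance to a rational power, and hence multiplies $n$ by a rational number. The deviation of the exit angle also measures the error in the stored value, which is then subtracted. These operations suffice for universal computation.

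#### 2.2.1 A universal pattern generator

In the next two statements $\sigma$ is computable. Finite words count as computable.

**Theorem 2.2:** *In each formalism there is one finite network of rank three, with computable parameters and obeying Dale's law, whose repertoire is exactly the set of computable words. The repertoire of any network with computable weights, thresholds and readout, whatever its rank, is contained in this set.*

The passage from two dimensions to three therefore leads from rhythms to all algorithms, and further dimensions add no new sequences.

#### 2.2.2 Memory retrieval is undecidable

**Proposition 2.1:** *The network of theorem 2.2 has an exponentially stable equilibrium such that no algorithm decides, given a rational initial state, whether the trajectory converges to it.*

### 2.3 Implications for polynomial differential equations

**Theorem 3.1:** *For every machine $\mathcal T$ there are a polynomial vector field on $\mathbb R^3$ with integer coefficients, a hyperbolic sink, a linear readout, a bounded set, and a computable sequence of rational points $y_m$, with the following property. Every solution starting close enough to $y_m$ stays in the bounded set, has a clean output that emits $\operatorname{out}(m)$, and converges to the sink if and only if $\mathcal T$ halts on $m$. The corresponding statement in $\mathbb R^2$ is false, even for $C^1$ vector fields.*

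## 3. Discussion

The results above show that three is the least dimension of a neural manifold on which a finite firing-rate network generates all computable sequences. In the simulation theorem of Gort Vicente (2023), the memory bound is chosen first and the network afterwards. Here one network serves for all computations, with no increase in rank.

Several ingredients have precedents. The reduction of machines to affine maps selected by a residue is due to Minsky (1967) and Conway (1972). Koiran and Moore (1999) used it to obtain universal analytic maps of the real line. Kilian and Siegelmann (1996) stored counters in the exponents of small activities, and correction towards integer values is central to Graça et al. (2008).

On the dynamical side, logarithmic winding near a saddle-focus goes back to Shilnikov (1965). Power-law passages near symmetric heteroclinic networks are classical (Krupa, 1997), as is the gap integral of section 5.4 (Palmer, 1984). Heteroclinic switching was proposed as a neural code by Rabinovich et al. (2001). Simulation from open sets was studied by Cotler and Rezchikov (2024). Cotler and Rubinfien (2026) slow a computation down so that transverse errors decay fast enough, as we do for the v-model. A non-computable basin of an analytic system, in an unbounded space of higher dimension, was found by Graça and Zhong (2015).

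What is added here is that a heteroclinic network in three dimensions can hold, read and correct an unbounded register. Apart from the symmetry, it does so under only finitely many exact conditions.

The approach has three limitations. First, it is slow. One update takes a time proportional to the stored integer, which with our encoding is doubly exponential in the length of the tape.

Second, robustness concerns the initial state. The weights are exactly tuned, and no claim is made about persistent noise, under which only finitely many register values could be distinguished.

Third, the lower bound concerns trajectories on the manifold, observed through a fixed readout. It does not address the notion of universality under which smooth, non-analytic flows on surfaces encode machines through reachability (Cardona et al., 2023). We do not know whether rank three permits simulation in polynomial time.

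For the interpretation of neural data, the conclusion is that low dimension is not by itself evidence of simple computation. In the networks built here, the discrete state of an algorithm appears in the times spent near a finite number of saddles.

## 5. Methods

Section 5.1 proves the lower bound. Section 5.2 reduces a machine to a map of one integer, and section 5.3 builds a smooth vector field from that map. Section 5.4 shows that nearby fields satisfying finitely many equations iterate the map without error. Section 5.5 solves those equations with a finite network, and section 5.6 deduces the remaining statements.

### 5.1 Proof of theorem 1.1

We use two facts about $C^1$ planar flows (Hirsch et al., 2013, chapter 10). An omega-limit set is invariant and meets a transversal segment in at most one point. Moreover, suppose $t<t'$ are consecutive times at which a non-periodic orbit meets such a segment. Then the arc between these times, closed up along the segment, is a Jordan curve separating the orbit before $t$ from the orbit after $t'$.

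**Lemma 5.1.1:** *Let $x(t)$, $t\ge0$, be a bounded orbit of a $C^1$ planar field. Let $r:\mathbb R^2\to\mathbb R$ be continuous, with a continuous derivative $\dot r$ along the flow. If $r(x(t))$ is clean, its word is finite or eventually periodic.*

**Proof:** We may assume that the orbit is not periodic and that $|r|=1$ at infinitely many times $t_1<t_2<\cdots$. These tend to infinity, because the output is clean. Let $Z$ be the compact set of accumulation points of the sequence $x(t_k)$. On $Z$ we have $|r|=1$ and $\dot r\ne0$, so the field does not vanish there.

Each $z\in Z$ therefore has an arbitrarily small flow box, around a transversal segment $\Sigma_z$ through $z$, with the following property. Every orbit segment in the box has exactly one point with $|r|=1$, and there $r$ and $\dot r$ have the same signs as at $z$. By the first fact, the box contains no other point of $Z$. Hence $Z$ is finite, and we take the boxes disjoint.

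For large $k$, the times $t_k$ correspond in order to the visits of the orbit to the segments $\Sigma_z$. The segment visited determines which symbol, if any, is emitted. Each segment is visited infinitely often.

Take consecutive visits $t<t'$ to $\Sigma_z$, after all segments have been visited. Any other segment is connected and is visited both before $t$ and after $t'$. By the second fact it meets the Jordan curve, and so it is visited between $t$ and $t'$. Exchanging the roles of the two segments shows that it is visited exactly once. The sequence of visits thus eventually has period $|Z|$. ■

**Proof of theorem 1.1:** Forward orbits of (1.3) are bounded because $F$ is bounded. If $d<2$, append variables obeying $x'=-x$. In the v-model, apply the lemma to $r(x)=RBx$. In the u-model, apply it to $r(x)=RH(x)$, for which $\dot r(x)=R(-H(x)+F(Bx))$ is continuous. ■

### 5.2 Reduction to one register

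**Definition 5.2.1:** Let $p\ge16$ be a multiple of 4, and index residues by $-p/2<j\le p/2$. A *Collatz map* is a map $G:\mathbb Z\to\mathbb Z$ of the form

$$G(n)=\mu_j(n+\nu_j)\qquad\text{for } n\equiv j \pmod p,$$

with $\mu_j>0$ and $\nu_j$ rational, and $\mu_{p/2}=1$. The *run* from $n$ is the sequence $n,G(n),G^2(n),\dots$, ended at its first term congruent to $p/2$ if there is one. Its *word* has a $+$ for each term congruent to $p/4$ and a $-$ for each term congruent to $-p/4$.

**Lemma 5.2.1:** *For every machine $\mathcal T$ there is a Collatz map with the following property. For every $n_0$ there is a positive integer $M$ such that, for all $m\ge 0$, the run from $M2^m+1$ stays above $n_0$, has word $\operatorname{out}(m)$, and is finite exactly when $\mathcal T$ halts on $m$.*

**Proof:** Replace $\mathcal T$ by a counter machine (Minsky, 1967), keeping its print instructions. Number the instructions $1,\dots,D-1$. The machine starts at instruction 1, with $m$ in its first counter and the other counters empty.

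Assign distinct primes $q_1=2,q_2,\dots$ to the counters, let $P$ be their product, and let $q_0$ be another prime. Fix $a_0$ with $q_0^{a_0}>n_0$. Encode instruction $s$ and counter values $a_1,a_2,\dots$ by

$$n=D\,q_0^{a_0}q_1^{a_1}q_2^{a_2}\cdots+s,$$

and put $p=4DP$. The residue of $n$ modulo $p$ determines $s$ and which counters are empty. Hence it determines the operation to be performed and the next instruction $s'$. Define $G$ on that residue class as follows.

| Operation | $G(n)$ |
|---|---|
| increment counter $l$ | $q_l(n-s)+s'$ |
| decrement the nonempty counter $l$ | $(n-s)/q_l+s'$ |
| jump | $n-s+s'$ |
| print $\pm$ | $p(n-s+s')\pm p/4$ |
| halt | $pn+p/2$ |

The residues $\pm p/4$ and $p/2$ are multiples of $D$, so they encode no configuration. Set $G(n)=(n\mp p/4)/p$ for $n\equiv\pm p/4$, and let $G$ be the identity on all remaining classes.

The map does not depend on $a_0$. It follows the counter machine, inserting one term of residue $\pm p/4$ for each printed sign. All terms are at least $q_0^{a_0}$. Take $M=Dq_0^{a_0}$. ■

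### 5.3 A template vector field

Fix a Collatz map. Put $\omega=2\pi/p$, and choose an integer $L$ with $L(1-\cos\omega)>8$. Let $\mathbb T\subset\mathbb R^3$ be the solid torus with coordinates $\zeta\in\mathbb C$, $|\zeta|\le L+4$, and $\varphi\in\mathbb R/2\pi\mathbb Z$, given by

$$x=\big((L+5+\operatorname{Re}\zeta)\cos\varphi,\ \operatorname{Im}\zeta,\ (L+5+\operatorname{Re}\zeta)\sin\varphi\big).$$

The reflection $S(x_1,x_2,x_3)=(x_1,x_2,-x_3)$ acts by $\varphi\mapsto-\varphi$. A field $g$ is *symmetric* if $g(Sx)=Sg(x)$. Such a field leaves the plane $x_3=0$ invariant.

On $0<\varphi<\pi$ we use the *height* $h=\log\tan(\varphi/2)$, so that $\varphi'=h'\sin\varphi$. We call the region $h\le-1$ the *floor* and the region $h\ge1$ the *ceiling*. Polar coordinates are written $\zeta=\rho e^{i\vartheta}$.

**Lanes.** For the moment let $c_j=Le^{i\omega j}$. Denote by $U_j$ the closed unit disc around $c_j$, and by $U_*$ the one around $0$. Take a smooth $\psi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Define

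$$V(\zeta)=\zeta+\sum_j\psi(|\zeta-c_j|)\,(c_j-2\zeta).$$

Thus $V=c_j-\zeta$ on $U_j$, and $V=\zeta$ outside the disjoint discs of radius 2 around the $c_j$. On the open segment from $0$ to $c_j$, the field $V$ is a positive multiple of $c_j$.

By continuity we can move each $c_j$ by less than 1 to a point of $\mathbb Q+i\mathbb Q$, and choose $0<\delta<\omega/2$, so that the following holds. For $|\Delta|\le\delta$, the $V$-orbit of $e^{i(\omega j+\Delta)}$ reaches $\partial U_j$ transversally, with $|\zeta|$ increasing until then. We call this arc the *lane* $(j,\Delta)$.

Put $\delta_1=\delta/(8\max_j\mu_j)\le\delta/8$ and $Y=L-4$. The two *bands* $\big||\operatorname{Im}\zeta|-Y\big|\le1$ avoid the disc $\rho\le4$ and all the discs of radius 2 around the $c_j$. The disc $U_{p/4}$ lies above both bands, $U_{-p/4}$ lies below both, and all other discs lie between them.

**Horizontal motion.** Let $\mu(\zeta)>0$ be smooth, equal to $\mu_j$ on $U_j$ and to 1 outside the discs of radius 2 around the $c_j$. Choose smooth functions $\beta_1,\beta_2,\beta_3$ of $\rho$ as follows. The function $\beta_1$ equals 1 on $[0,1]$, vanishes for $\rho\ge2$, and has $\int_1^2\beta_1\,d\rho/\rho=0$. The functions $\beta_2$ and $\beta_3$ are supported in $(2,3)$ and $(3,4)$ respectively, and each has integral 1 against $d\rho/\rho$. Set

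$$V_0=\mu V,\qquad V_1=-V+i\big(\beta_1(\rho)-K\beta_2(\rho)\sin\vartheta\big)\zeta.$$

The field $V_0$ follows the lanes. From the end of the lane $(j,\Delta)$, the field $V_1$ retraces it down to $\rho=3$. After that, $\rho'=-\rho$ and $\vartheta'=\beta_1-K\beta_2\sin\vartheta$. For $j\ne p/2$, this *return path* therefore reaches $\partial U_*$ at the angle

$$2\arctan\Big(e^{-K}\tan\frac{\omega j+\Delta}{2}\Big).$$

Since $|\omega j+\Delta|\le\pi-\omega/2$, we can fix $K$ so large that all these angles lie in $[-\delta_1/2,\delta_1/2]$.

**Vertical motion.** Let $k(\zeta)$ be smooth, equal to $-1$ on $U_*\cup U_{p/2}$ and to $1$ on the other $U_j$. Put $k_0=k+\beta_3(\rho)\ell_0(\vartheta)$ and $k_1=k+\beta_3(\rho)\ell_1(\vartheta)$, with smooth periodic functions $\ell_0,\ell_1$ chosen so that

$$\int_{\text{lane }(j,\Delta)}k_0\,dt=\Delta-\omega\nu_j,\qquad \int_{\text{return path }(j,\Delta)}k_1\,dt=0. \tag{5.1}$$

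The first integral uses the time of $V_0$ and the second that of $V_1$. Such a choice is possible because each path crosses the annulus $3<\rho<4$ once, radially, at the angle $\omega j+\Delta$. The added term contributes exactly $\ell_0(\omega j+\Delta)$ or $\ell_1(\omega j+\Delta)$. So (5.1) only prescribes smooth functions on disjoint closed arcs.

**The template.** Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,-1]$ and $\chi(h)+\chi(-h)=1$. Define the field $f$ by

$$\zeta'=(1-\chi(h))V_0+\chi(h)V_1,\qquad h'=(1-\chi(h))k_0+\chi(h)k_1. \tag{5.2}$$

Near $\varphi=0$ this reads $\zeta'=V_0$, $\varphi'=k_0\sin\varphi$, and similarly near $\varphi=\pi$. Hence $f$ extends to a smooth symmetric field on a neighbourhood of $\mathbb T$.

The points with $\zeta\in\{0,c_j\}$ and $\varphi\in\{0,\pi\}$ are equilibria, which we call the *ends*. Their positions and Jacobians are rational. The end $x_*$ with $\zeta=c_{p/2}$ and $\varphi=0$ is a sink, with Jacobian $-I$.

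The $p$ regions $\{\zeta\in U_*\}$ and $\{\zeta\in U_j\}$, $j\ne p/2$, with $0<\varphi<\pi$, are the *shafts*. In a shaft with centre $c$, put $w=\zeta-c$. Put $s=-h$ in the central shaft and $s=h$ in the others. Then (5.2) becomes

$$w'=\Lambda(s)w,\qquad s'=1,\qquad \Lambda(s)=(1-\chi(s))\Lambda_-+\chi(s),$$

where $\Lambda_-=-1+i$ in the central shaft and $\Lambda_-=-\mu_j$ in shaft $j$.

Finally, the integer $n$ is represented by the *cell*

$$Q_n=\{(\zeta,h):\ \zeta=e^{i\vartheta},\ |\vartheta|\le\delta_1,\ |h-\omega n|\le\delta/4\}.$$

### 5.4 Tuned fields compute without error

Let $\mathcal X$ be the space of restrictions to $\mathbb T$ of symmetric $C^2$ fields, with the $C^2$ norm. Let $\mathcal X_0$ consist of those that vanish, together with their first derivatives, at all the ends.

**Definition 5.4.1:** For $\xi\in\mathcal X_0$, the field $f+\xi$ is *tuned* if every shaft contains a complete orbit.

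In this section $\xi\in\mathcal X_0$ and $\|\xi\|\le\varepsilon$, with $\varepsilon$ small. The constants $C$, and those implied by $O(\cdot)$, depend only on the template. In particular, they do not depend on the stored integer. Put $\alpha=\min_j\mu_j\le1$.

By symmetry, the $\varphi$-component of $\xi$ vanishes where $\sin\varphi=0$. Its quotient by $\sin\varphi$ is therefore $C^1$, with norm at most $C\|\xi\|$. So $\xi$ changes both equations in (5.2) by $O(\varepsilon)$, uniformly in $h$.

In a shaft, write the perturbed system as $w'=\Lambda w+\xi_1(w,s)$, $s'=1+\xi_2(w,s)$. The functions $\xi_1$, $D_w\xi_1$ and $\xi_2$ vanish at the ends. The distance to the nearer end is at most $C(|w|+e^{-|s|})$. Hence

$$|\xi_1|+|D_w\xi_1|+|\xi_2|\le C\|\xi\|\,(|w|+e^{-|s|}),\qquad |D_w\xi_2|\le C\|\xi\|. \tag{5.3}$$

Taking $s$ as the independent variable gives

$$\frac{dw}{ds}=\Lambda(s)w+E_\xi(w,s),\qquad E_\xi=\frac{\xi_1-\Lambda w\,\xi_2}{1+\xi_2}. \tag{5.4}$$

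By (5.3), for $|w|\le1$,

$$|E_\xi(0,s)|\le C\varepsilon e^{-|s|},\qquad |D_wE_\xi(w,s)|\le C\varepsilon(|w|+e^{-|s|}). \tag{5.5}$$

**Lemma 5.4.1:** *In each shaft, (5.4) has exactly one solution $\gamma^-$ on $(-\infty,0]$ and exactly one solution $\gamma^+$ on $[0,\infty)$ with values in the closed unit disc. They satisfy $|\gamma^\pm(s)|\le C\varepsilon e^{-|s|}$.*

*Let $\Gamma(\xi)\in\mathbb C^p$ list the gaps $\gamma^-(0)-\gamma^+(0)$ of the $p$ shafts. Then $\Gamma(0)=0$, and $f+\xi$ is tuned exactly when $\Gamma(\xi)=0$. There is a bounded real-linear surjection $\Gamma_0:\mathcal X_0\to\mathbb C^p$ such that $\Gamma-\Gamma_0$ is $C\varepsilon$-Lipschitz on the ball $\|\xi\|\le\varepsilon$.*

**Proof:** Let $\Phi(s,t)=\exp\int_t^s\Lambda$. If $t\le s\le0$ or $0\le s\le t$, then $|\Phi(s,t)|\le Ce^{-\alpha|s-t|}$. By variation of constants, the solutions in question are the fixed points of

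$$\gamma^-(s)=\int_{-\infty}^s\Phi(s,t)E_\xi(\gamma^-(t),t)\,dt,\qquad \gamma^+(s)=-\int_s^\infty\Phi(s,t)E_\xi(\gamma^+(t),t)\,dt.$$

By (5.5), both operators are $C\varepsilon$-contractions of the unit ball of bounded continuous functions. In both integrals $|t|\ge|s|$. So for a suitable fixed $C_1$ they also preserve the closed set $\{|\gamma(s)|\le C_1\varepsilon e^{-|s|}\}$. This gives existence, uniqueness and decay. A complete orbit in the shaft exists exactly when the two solutions agree at $s=0$. For $\xi=0$ both solutions vanish.

Write $\gamma$ for $\gamma^-$ on $t<0$ and for $\gamma^+$ on $t>0$. The component of $\Gamma(\xi)$ in a given shaft is $\int_{\mathbb R}\Phi(0,t)E_\xi(\gamma(t),t)\,dt$. Define the corresponding component of $\Gamma_0(\xi)$ as

$$\int_{\mathbb R}\Phi(0,t)\,\xi_1(0,t)\,dt.$$

Since $\Phi\ne0$, fields supported near the midpoint of one shaft and its mirror image give this component any complex value, while the other components are zero. Thus $\Gamma_0$ is onto.

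Finally,

$$E_\xi(w,t)-\xi_1(0,t)=\frac{\xi_1(w,t)-\xi_1(0,t)-\xi_2(w,t)\big(\Lambda w+\xi_1(0,t)\big)}{1+\xi_2(w,t)}.$$

On the set $|w|\le C_1\varepsilon$, $\|\xi\|\le\varepsilon$, this expression is $C\varepsilon$-Lipschitz in $w$ by (5.5). It is $C\varepsilon$-Lipschitz in $\xi$ by (5.3), since $\xi_1$ and $\xi_2$ are linear in $\xi$. The contractions above are $C$-Lipschitz in $\xi$, and hence so is $\gamma$ in the uniform norm. Integrating against $|\Phi(0,t)|\le Ce^{-\alpha|t|}$ proves the last claim. ■

The next lemma is the central estimate. A passage through a shaft can last arbitrarily long, but its error does not grow with its duration.

**Lemma 5.4.2:** *There is a constant $a_*$ with the following property. Let $f+\xi$ be tuned, and let an orbit enter a shaft at $|w|=1$, $s=-a$, with $a\ge a_*$. Then it leaves the shaft at $s=a'$, where*

$$a'=-a\operatorname{Re}\Lambda_-+O(\varepsilon),\qquad w(a')=e^{ia\operatorname{Im}\Lambda_-}\,w(-a)+O(\varepsilon).$$

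**Proof:** Let $\gamma$ be the complete orbit of the shaft, and put $y=w-\gamma$. By uniqueness of solutions, $y$ never vanishes. While $|w|\le1$, the bound (5.5) and the decay of $\gamma$ give

$$\Big|\frac{d}{ds}\log y-\Lambda(s)\Big|\le C\varepsilon\,(|y|+e^{-|s|}). \tag{5.6}$$

For small $\varepsilon$, the right-hand side is at most $\alpha/2$.

For $s\le-1$, the field points inwards on $|w|=1$, and $|y|$ decays exponentially at a rate of at least $\alpha/2$. On $[-1,1]$, $|y|$ changes by a bounded factor, so it stays below $1/2$ if $a_*$ is large. For $s\ge1$, it grows exponentially at a rate of at least $1/2$.

The orbit therefore leaves at some $a'>1$. Since $|y|\le2$ at entry and exit, these rates also give $\int_{-a}^{a'}|y|\,ds\le C$. Integrating (5.6) and using $\chi(s)+\chi(-s)=1$, we obtain

$$\log y(a')-\log y(-a)=\int_{-a}^{a'}\Lambda\,ds+O(\varepsilon)=\Lambda_-a+a'+O(\varepsilon).$$

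At entry and exit, $|w|=1$ and $y=w+O(\varepsilon)$. Taking real and imaginary parts proves the lemma. ■

Define the points

$$x^{(n)}=(L+6)\,(-1,\ 0,\ 2e^{-\omega n}).$$

**Lemma 5.4.3:** *There are $\varepsilon_0,\kappa_0>0$ and $n_0$ with the following property. Let $f+\xi$ be tuned, with $\|\xi\|\le\varepsilon_0$, and suppose that the run from $n$ stays above $n_0$. Then every forward orbit starting within $\kappa_0e^{-\omega n}$ of $x^{(n)}$*

1. *stays in $|\zeta|\le L+3$;*
2. *satisfies $|x_2'|\ge1$ while in the bands, and emits the word of the run through the output $x_2/Y$;*
3. *converges to $x_*$ exactly when the run is finite.*

**Proof:** First consider an orbit starting in $Q_n$, at angle $\vartheta$ and height $\omega n+\eta$. Let $j$ be the residue of $n$, and suppose $j\ne p/2$. We follow the orbit through four stages.

The lanes and return paths form compact families, have bounded durations, and end transversally. By Gronwall's inequality, the perturbed orbit follows them with errors $O(\varepsilon)$ in $\zeta$ and $h$, as long as it remains in the floor or the ceiling. At the walls of the shafts and along these paths, the heights computed below have absolute value at least $\alpha\omega n-C$. So for large $n_0$ the orbit does remain there, and lemma 5.4.2 applies at each entrance.

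*Reading.* By lemma 5.4.2, the orbit leaves the central shaft at height $-(\omega n+\eta)+O(\varepsilon)$ and angle $\vartheta+\omega n+\eta+O(\varepsilon)$. Modulo $2\pi$, this angle is $\omega j+\Delta$, where

$$\Delta=\vartheta+\eta+O(\varepsilon),\qquad |\Delta|\le 3\delta/8+O(\varepsilon)<\delta.$$

*Correction.* The orbit follows the lane $(j,\Delta)$. By (5.1), it reaches shaft $j$ at height

$$-(\omega n+\eta)+\Delta-\omega\nu_j+O(\varepsilon)=-\omega(n+\nu_j)+\vartheta+O(\varepsilon).$$

The initial error $\eta$ has cancelled.

*Multiplication.* By lemma 5.4.2, the orbit leaves shaft $j$ at height $\omega G(n)-\mu_j\vartheta+O(\varepsilon)$. Its value of $\zeta$ is within $O(\varepsilon)$ of the value at entry.

*Return.* The orbit follows the return path and reaches $\partial U_*$ at an angle of absolute value at most $\delta_1/2+O(\varepsilon)$. By (5.1), its height changes by $O(\varepsilon)$.

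Since $|\mu_j\vartheta|\le\delta/8$, the orbit has arrived in $Q_{G(n)}$, provided $\varepsilon_0$ is small. This choice of $\varepsilon_0$ does not depend on $n$. By induction, the orbit visits the cells of the run in order and stays in $|\zeta|\le L+3$. Each circuit takes a time bounded below. If the run is infinite, the orbit returns to $|\zeta|=1$ at arbitrarily late times, and so it does not converge to $x_*$.

If $j=p/2$, the first two stages bring the orbit to $\partial U_{p/2}$ in the floor. Over that disc, with $w=\zeta-c_{p/2}$, the estimate (5.3) holds for the same reason as before. It gives

$$h'=-1+O(\varepsilon),\qquad |w|'\le-|w|+C\varepsilon(|w|+e^{-|h|}).$$

So the orbit stays over the disc and converges to $x_*$.

The orbit meets the bands only during the second and fourth stages. There $V_0=\zeta$ and $V_1=-\zeta$. Hence $x_2'=x_2+O(\varepsilon)$ in the second stage and $x_2'=-x_2+O(\varepsilon)$ in the fourth. A band is thus crossed at a speed of at least 1, outwards in the second stage and inwards in the fourth. By the position of the discs, a circuit emits one sign $\pm$ if $j=\pm p/4$, and nothing otherwise.

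Finally, a point within $\kappa_0e^{-\omega n}$ of $x^{(n)}$ has

$$\zeta=1+O(e^{-\omega n}),\qquad h=\omega n+O(\kappa_0+e^{-\omega n}).$$

Near such a point, $|\zeta|'\le-1/2$, and $\zeta'$ and $h'$ are bounded. Its orbit therefore meets $|\zeta|=1$ within a positive or negative time $O(e^{-\omega n})$, without emitting anything. It does so inside $Q_n$ if $\kappa_0$ is small and $n_0$ is large. ■

### 5.5 Finite networks can be tuned exactly

Let $\mathcal C=\{b\in\mathbb R^3:b_1>(b_2^2+b_3^2)^{1/2}\}$. This open cone is invariant under $S$, and $a\cdot b>0$ for all $a,b\in\mathcal C$. Let $\mathcal S\subset\mathcal X$ be the linear span of the fields

$$a\,\sigma(b\cdot x-\theta)+Sa\,\sigma(Sb\cdot x-\theta),\qquad a,b\in\mathcal C,\quad \theta\in\mathbb R.$$

Let $\mathcal S_{\mathbb Q}$ consist of the finite sums in which all parameters and coefficients are rational.

Every field in $-x+\mathcal S$ has the form (1.3) with $d=3$. The rows of $B$ lie in $\mathcal C$, and the columns of $A$ are real multiples of vectors in $\mathcal C$. Consequently $W=BA$ obeys Dale's law.

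**Lemma 5.5.1:** *$\mathcal S_{\mathbb Q}$ is dense in $\mathcal X$.*

**Proof:** We follow the standard argument (Pinkus, 1999). Consider the closed span in $C^2(\mathbb T)$ of the functions $\sigma(b\cdot x-\theta)$ with $b\in\mathcal C$. By Riemann sums, it contains the same functions with $\sigma$ replaced by a non-constant mollification $\tilde\sigma$. Since $\tilde\sigma$ is bounded and non-constant, none of its derivatives vanishes identically.

Take divided differences of $t\mapsto\tilde\sigma(tb\cdot x-\theta)$ at positive values of $t$ tending to zero. They show that the closed span contains $\tilde\sigma^{(k)}(-\theta)(b\cdot x)^k$ for all $k$ and $\theta$. As $b$ ranges over an open set, the powers $(b\cdot x)^k$ span the homogeneous polynomials of degree $k$. Polynomials are dense in $C^2(\mathbb T)$.

Since $\mathcal C$ spans $\mathbb R^3$, every $C^2$ field is a limit of linear combinations of the fields $a\,\sigma(b\cdot x-\theta)$ with $a,b\in\mathcal C$. Averaging over the reflection and rounding the parameters finishes the proof. ■

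**Lemma 5.5.2:** *For every rational $\tau>0$ and every $\varepsilon>0$ there is $\xi\in\mathcal X_0$ with $\|\xi\|\le\varepsilon$, such that $f+\xi$ is tuned and $\tau(f+\xi)\in-x+\mathcal S$. If $\sigma$ is computable, this network can be given computable parameters.*

**Proof:** We impose the conditions at the ends first, and then close the gaps.

Let $J$ be the bounded linear map that lists the values and first derivatives of a field at the ends. By lemma 5.5.1, there are $s_1,\dots,s_k\in\mathcal S_{\mathbb Q}$ whose images form a basis of the finite-dimensional space $J(\mathcal X)$. Subtracting from a field the combination of the $s_l$ with the same image defines a bounded projection $\Pi$ of $\mathcal X$ onto $\mathcal X_0$. It changes each field by an element of $\mathcal S$. Both $\Pi(\mathcal S_{\mathbb Q})$ and $\Pi(\mathcal S_{\mathbb Q}-x/\tau-f)$ are dense in $\mathcal X_0$.

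Since $\Gamma_0$ is onto, we can choose $t_1,\dots,t_{2p}\in\Pi(\mathcal S_{\mathbb Q})$ whose images under $\Gamma_0$ form a real basis of $\mathbb C^p$. For $y\in\mathbb R^{2p}$ put $Ty=\sum_l y_lt_l$, and let $\Theta=(\Gamma_0T)^{-1}$.

Decrease $\varepsilon$ until the Lipschitz constant in lemma 5.4.1 satisfies $C\varepsilon\|\Theta\|\|T\|\le1/2$. Put $\varrho=\varepsilon/(2\|T\|)$. By density and the continuity of $\Gamma$, choose

$$\xi^0\in\Pi(\mathcal S_{\mathbb Q}-x/\tau-f)\quad\text{with}\quad\|\xi^0\|\le\varepsilon/2,\quad|\Theta\Gamma(\xi^0)|<\varrho/2.$$

On the ball $|y|\le\varrho$, consider the map

$$y\mapsto y-\Theta\Gamma(\xi^0+Ty)=-\Theta\Gamma_0\xi^0-\Theta(\Gamma-\Gamma_0)(\xi^0+Ty).$$

It is $\frac12$-Lipschitz and sends the ball into its interior. Its fixed point $y^*$ is therefore interior, and it is the only parameter in the ball for which $f+\xi^0+Ty$ is tuned. Take $\xi=\xi^0+Ty^*$. By construction, $\tau(f+\xi)\in-x+\mathcal S$.

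Now suppose that $\sigma$ is computable. The derivative of a computable $C^2$ function on a compact interval is computable (Pour-El & Richards, 1989, chapter 1). The ends and $Jf$ are rational. The coefficients introduced by $\Pi$ above therefore solve nonsingular linear systems with computable entries, and are computable. It remains to compute $y^*$.

A parameter $y$ fails to be tuned exactly when, in some shaft, every orbit through the compact disc $\{|w|\le1,\ h=0\}$ reaches $|w|>1$ in positive or negative time. Solutions of a computable Lipschitz system can be computed with error bounds, uniformly in the initial point and the parameters. By compactness, if a closed rational box contains no tuned parameter, then a finite computation certifies this.

Fix a rational box around $y^*$ inside the ball. Run these certifications in parallel on all its dyadic sub-boxes, and discard those that are certified. The remaining set always contains $y^*$, and its diameter tends to zero. Hence $y^*$ is computable. ■

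### 5.6 Proofs of theorems 2.1, 2.2 and 3.1 and of proposition 2.1

**Proof of theorem 2.1:** Take $G$ from lemma 5.2.1 and build its template $f$. Take $\varepsilon_0,\kappa_0,n_0$ from lemma 5.4.3, and then $M$ from lemma 5.2.1. Choose a rational $0<\tau<1$ so small that $\tau(f+\xi)$ is $\frac12$-Lipschitz on $\mathbb T$ whenever $\|\xi\|\le\varepsilon_0$. Lemma 5.5.2 gives a network field

$$g(x)=-x+AF(Bx)=\tau(f+\xi)(x)\quad\text{on }\mathbb T,$$

with $f+\xi$ tuned. Lemma 5.4.3 applies to $g$, with all speeds multiplied by $\tau$.

The matrix $W=BA$ obeys Dale's law. At the sink we have $A\,DF(Bx_*)\,B=(1-\tau)I$, so $A$, $B$ and $W$ have rank three. The corresponding equilibria of the two models are $z_*=F(Bx_*)$ and $z_*=Bx_*$. Their Jacobians are $-I+DF(Bx_*)BA$ and $-I+BA\,DF(Bx_*)$. All their eigenvalues equal $-\tau$ or $-1$, so both equilibria are exponentially stable.

Let $n=M2^m+1$ and $\lambda=e^{-\omega M}$. Then $e^{-\omega n}=e^{-\omega}\lambda^{2^m}$, so $x^{(n)}$ is an affine function of $\lambda^{2^m}$. Define $z_0$ and $z_1$ so that $z_0+\lambda^{2^m}z_1$ equals $A^+x^{(n)}$ in the u-model and $Bx^{(n)}$ in the v-model.

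*The u-model.* For every solution $u$, the vector $x=Au$ solves (1.3). Let $R$ be the second row of $A$ divided by $Y$. Lemma 5.4.3 applies to the open set of states

$$\{u:\ |Au-x^{(n)}|<\kappa_0e^{-\omega n}\}.$$

For a small rational $\kappa$, this set contains the required ball. It also contains the state $H(x^{(n)})$ of the manifold. Since $u'=-u+F(Bx)$, we have $u\to z_*$ exactly when $x\to x_*$.

*The v-model.* Let $R$ be the second row of $B^+$ divided by $Y$. If $v(0)=Bx^{(n)}+z$ with $|z|\le1$, then $v=Bx+e^{-t}z$, where

$$x'=g(x)+q(t,x),\qquad x(0)=x^{(n)},\qquad q=A\big(F(Bx+e^{-t}z)-F(Bx)\big).$$

We compare $x$ with a true orbit of $g$. By Kirszbraun's theorem, extend $g|_{\mathbb T}$ to a $\frac12$-Lipschitz field $\hat g$ on $\mathbb R^3$. Multiply $q$ by a compactly supported smooth function equal to 1 on $\mathbb T$. The product $\hat q$ satisfies $|\hat q|\le C'|z|e^{-t}$, where $C'$ depends only on the network.

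Let $\hat x$ solve $\hat x'=\hat g(\hat x)+\hat q(t,\hat x)$ with $\hat x(0)=x^{(n)}$. The equation

$$y(t)=\int_t^\infty\big[\hat g(\hat x(s))+\hat q(s,\hat x(s))-\hat g(\hat x(s)+y(s))\big]\,ds$$

defines a $\frac12$-contraction in the norm $\sup_{t\ge0}e^t|y(t)|$. Its solution satisfies $|y|,|y'|\le2C'|z|e^{-t}$, and $\hat x+y$ is an orbit of $\hat g$.

Suppose $|z|\le\kappa\lambda^{2^m}$, with $\kappa$ small and independent of $m$. Then $\hat x+y$ starts within $\kappa_0e^{-\omega n}$ of $x^{(n)}$. By uniqueness, it is one of the orbits of lemma 5.4.3, so it stays in $|\zeta|\le L+3$. Hence $\hat x$ stays in $\mathbb T$ and coincides with $x$.

The output $Rv$ and its derivative differ from those of the orbit $\hat x+y$ by at most a constant times $|z|$. That orbit crosses each band monotonically, with $|x_2'|\ge\tau$. For small $\kappa$, the output $Rv$ therefore crosses the threshold exactly once during each band crossing, at a speed bounded below, and at no other time. It is clean and emits the same word.

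Also, $v\to Bx_*$ exactly when $\hat x+y\to x_*$. The centre $Bx^{(n)}$ lies on the manifold, so the word belongs to the repertoire.

If $\sigma$ is computable, then so are $A$, $B$ and the thresholds, by lemma 5.5.2. The remaining parameters are computed from these. ■

**Proof of theorem 2.2:** Let $\phi_m$ be a standard enumeration of the partial computable functions. On input $m$, let $\mathcal T$ compute $\phi_m(0),\phi_m(1),\dots$ in turn. It prints $-$ for the value 0 and $+$ for the value 1, and halts at any other value. Every computable word equals $\operatorname{out}(m)$ for some $m$. By theorem 2.1, all of them lie in the repertoire of one computable network of rank three.

Conversely, let a word lie in the repertoire of a network with computable parameters. It is emitted from an open set, and hence from a rational state. For that state, $r(t)$ and $r'(t)$ are computable functions.

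Given $T$, search for a partition of some $[0,T']$, with $T'>T$, into rational intervals with two properties. At all endpoints, $|r|\ne1$. On each closed interval, either $|r|\ne1$ throughout or $rr'\ne0$ throughout. Such a partition exists because $r$ is clean. The conditions are strict inequalities on compact intervals, so a finite computation certifies them.

The values of $r$ at the endpoints then determine all signs emitted up to time $T'$. Letting $T$ increase enumerates the word in order. The word is therefore finite or a computable infinite sequence. ■

**Proof of proposition 2.1:** The machine of the previous proof has an undecidable halting problem. From $m$ one can compute a rational state within $\kappa\lambda^{2^m}$ of $z_0+\lambda^{2^m}z_1$. By theorem 2.1, its trajectory converges to $z_*$ exactly when the machine halts on $m$. ■

**Proof of theorem 3.1:** Use the coordinate $y=\tanh h=-\cos\varphi$. The template becomes

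$$\zeta'=f_1(\zeta,y),\qquad y'=(1-y^2)f_2(\zeta,y),$$

with $f_1$ and $f_2$ smooth on the cylinder $|\zeta|\le L+4$, $|y|\le1$. For each centre $c\in\{0,c_j\}$ we have $f_1(c,y)=0$. The values of $D_\zeta f_1$ and $f_2$ at $(c,\pm1)$ are rational.

Approximate $f_1,f_2$ in $C^2$ by polynomials $P_1,P_2$ in $\operatorname{Re}\zeta$, $\operatorname{Im}\zeta$ and $y$, with rational coefficients. Fix rational polynomials $\ell_c(\zeta)$ that equal 1 at $c$, vanish at the other centres, and have zero gradient at all centres. Make two corrections.

First, subtract $\sum_c\ell_c(\zeta)P_1(c,y)$ from $P_1$. Then $P_1$ vanishes on every axis $\zeta=c$.

Second, add terms $\ell_c(\zeta)(1\pm y)M_{c,\pm}(\zeta-c)$ to $P_1$ and terms $\ell_c(\zeta)(1\pm y)m_{c,\pm}$ to $P_2$. Choose the rational $2\times2$ matrices $M_{c,\pm}$ and the rational numbers $m_{c,\pm}$ so that $D_\zeta P_1$ and $P_2$ take the template values at every $(c,\pm1)$. The axes remain invariant.

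Both corrections tend to zero in $C^2$ with the approximation error. The field

$$\zeta'=P_1(\zeta,-\cos\varphi),\qquad\varphi'=P_2(\zeta,-\cos\varphi)\sin\varphi$$

on $\mathbb T$ thus has the form $f+\xi$, with $\xi\in\mathcal X_0$ arbitrarily small. It is tuned, because the axes of the shafts are complete orbits. Lemmas 5.2.1 and 5.4.3 therefore apply to the polynomial system

$$\zeta'=P_1(\zeta,y),\qquad y'=(1-y^2)P_2(\zeta,y).$$

Its computations stay in the cylinder, and its readout is $\operatorname{Im}\zeta/Y$. Its sink $(c_{p/2},-1)$ has eigenvalues $-1,-1,-2$. The change of coordinates is computable, so from $m$ we can compute a rational point $y_m$ in the image of the open ball of lemma 5.4.3 around $x^{(M2^m+1)}$. Clearing denominators only rescales time.

For the last statement, take a machine that prints an infinite word that is not eventually periodic, and apply lemma 5.1.1. ■
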